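\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\calT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[A time threshold for reversible control]{A sharp time threshold for reversible control of disordered bistable port-Hamiltonian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least entropy production needed to steer a connected network of $N$ scalar thermodynamic compartments with possibly nonconvex energies from one equilibrium, through all phase transitions, to a small neighborhood of another. We assume nondegenerate constitutive laws with distinct fold values, and ports at convex compartments. On horizons $t_f\ge CN^2\log N$, the least production is then $\min\{1,Z^2/t_f\}$ up to factors polynomial in $N$ and in the inverse gap between fold values. Here $Z$ counts the monotone pieces of the connecting curve of equilibria.

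For sparse networks in which a positive fraction of the compartments are bistable with i.i.d.\ hysteresis loops, we prove a threshold that is sharp on the logarithmic scale. For each $\theta\in(0,1)$, with high probability, every control produces entropy at least $cN$ if $t_f\le Z^{2-\theta}$, while one bounded input achieves $o(1)$ if $t_f\ge Z^{2+\theta}$. This holds if the two switching levels have a bounded joint density, where $Z^2=e^{\Theta(\sqrt N)}$, and for $n$ symmetric loops whose width has a bounded density, where $Z^2=9^n$.
\end{abstract}

\maketitle

\section{Introduction}

Irreversible port-Hamiltonian systems (IPHS) \cite{RMS13a,RMS13b} build both laws of thermodynamics into the state equation. Maschke, Philipp, Schaller, Worthmann and Faulwasser \cite{MPSWF} asked how a state transition of such a system is carried out at the least cost in entropy or exergy. They showed that optimal trajectories, if bounded uniformly in the horizon, have a turnpike towards the thermodynamic equilibria; see \cite{PSWFM,Karsai} for related results. In their heat exchanger computations, the optimal set-point transition follows the equilibria ever more closely as the horizon grows. This agrees with finite-time thermodynamics, where a slow transition costs a squared length divided by its duration \cite{SB83,SC12}. The analysis of \cite{MPSWF} requires the gradient of the energy to be a diffeomorphism, which excludes phase transitions.

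For nonconvex energies, slowness alone does not give reversibility. Ensembles of bistable elements under slow loading show a hysteresis loss that does not vanish with the loading rate. This mechanism has been used to explain rate-independent plasticity \cite{PT00,MT12} and the voltage gap of insertion batteries \cite{Dreyer}. In these works the loading is prescribed. On the other hand, time-dependent inputs can open additional transition pathways \cite{PG26}, and in other many-body models suitable control makes the dissipation sublinear in the system size \cite{RAP23}. It is therefore natural to ask whether the hysteresis loss belongs to the system or to the protocol. We are not aware of an earlier answer that takes all controls into account.

Here we answer this question for networks of $N$ scalar compartments, a class that contains the heat exchanger of \cite{MPSWF}. Under nondegeneracy assumptions, one bounded input at a convex compartment can make the entropy production arbitrarily small, on any connected network and without a controllability hypothesis. Theorem~\ref{thm:law} determines the optimal value up to polynomial factors in terms of an integer $Z$. For bistable compartments, $Z$ is a weighted count of the chains of nested hysteresis loops.

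Our main result, Theorem~\ref{thm:main}, concerns sparse networks with i.i.d.\ loops satisfying a bounded-density condition. With high probability, the least entropy production stays of order $N$ up to the horizon $Z^{2-\theta}$ and is $o(1)$ beyond $Z^{2+\theta}$. The threshold $Z^2$ is exponential in $\sqrt N$ or in $N$, depending on the disorder. Thus each such network can be operated almost reversibly, but on polynomial horizons no control removes the loss per compartment. This remains true with unbounded inputs at all convex compartments. No a priori bound on trajectories is assumed.

Several ingredients have a history. The curve of equilibria solves a mountain climbing problem \cite{Whi66,GPY89}. The recursion behind our formula for $Z$ parallels the one by which the stable states reachable in the Preisach model are counted by increasing subsequences \cite{TM20,FMT}. Following a path of steady states is the quasi-static deformation method of \cite{CT04}. In place of pole shifting we use duality \cite{Lions} and an integration by parts familiar from the theory of spectral flow \cite{RS95}. The main new step is a multiscale argument for the lower bound of order $N$. A cheap transition forces the local temperature to oscillate. Most of these oscillations must be cheaper still, and so each of them is forced to oscillate in turn.\\

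\noindent\textbf{Notation.} We write $e_i$ for the unit vectors, $\one=(1,\dots,1)^\top$, and $\{S,H\}_J=S_x^\top JH_x$. The symbol $|\cdot|$ denotes the Euclidean norm or the cardinality of a set. A number $\Lambda\ge2$ is fixed throughout and bounds the data. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Lambda$ and may change from line to line.

\section{Irreversible port-Hamiltonian networks}

\noindent Let $(V,E)$ be a simple graph on $V=\{1,\dots,N\}$ with conductances $\lambda_e>0$ and Laplacian $L=\sum_{e=\{i,j\}\in E}\lambda_e(e_i-e_j)(e_i-e_j)^\top$. The compartments $1,\dots,m$, where $1\le m<N$, are called \emph{actuated}, and $B=(e_1,\dots,e_m)$.

\begin{defn}
A \emph{thermodynamic network} has the state equation
\begin{equation}\label{eq:net}\tag{NET}
\dot q=-Lp(q)+Bv,\qquad p(q)=\big(p_1(q_1),\dots,p_N(q_N)\big)^\top,
\end{equation}
where $q_i$ is the \emph{content} and $p_i$ the \emph{potential} of compartment $i$. Its \emph{entropy production rate} is
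\[
\sigma=\sum_{e\in E}\sigma_e,\qquad \sigma_{\{i,j\}}=\lambda_{\{i,j\}}(p_i-p_j)\big(\phi(p_i)-\phi(p_j)\big),
\]
with a given increasing function $\phi$.
\end{defn}

\subsection{Example: Heat exchanger network}\label{subsec:heat}

Let compartment $i$ have entropy $S_i$, energy $H_i(S_i)$ and temperature $T_i=H_i'(S_i)>0$. Put $x=(S_1,\dots,S_N)^\top$, $H=\sum H_i$ and $S=\sum S_i$. Fourier's law and entropy flow control give the IPHS
\[
\dot x=\sum_{e=\{i,j\}\in E}\frac{\lambda_e}{T_iT_j}\{S,H\}_{J_e}J_eH_x+Bu,\qquad J_e=e_je_i^\top-e_ie_j^\top .
\]
For $N=2$ this is the model in \cite[Section~2.1]{MPSWF}. Suppose that the network is to be heated from $\bar T-1$ to $\bar T+1$ in suitable units, and let $q_i$ be the energy gained by compartment $i$. We obtain \eqref{eq:net} with
\[
p_i=T_i-\bar T,\qquad v_i=T_iu_i,\qquad \phi(p)=-1/(\bar T+p).
\]
The function $p_i$ fails to be increasing where $H_i$ fails to be convex. The same equations with a linear $\phi$ describe isothermal exchange of matter, with $p_i$ the chemical potential.

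\subsection{Optimal control problem}

We start at the equilibrium $q=0$, where all potentials equal $-1$, and aim at an equilibrium $q^f$, where they all equal $1$. Put
\[
X=\prod_{i\in V}[0,q_i^f],\qquad \Psi=\Big\{q:\max_i|q_i-q_i^f|\le\tfrac1{2\Lambda^2N}\Big\}.
\]
Given $\U\subset\R^m$, a control $v\in L^\infty(0,t_f;\U)$ is \emph{admissible} if the solution of \eqref{eq:net} with $q(0)=0$ exists on $[0,t_f]$ and $q(t_f)\in\Psi$. We study
\begin{equation}\label{eq:ocp}\tag{OCP}
\Sigma^\star(t_f)=\inf_{v\text{ admissible}}\Sigma,\qquad \Sigma=\int_0^{t_f}\sigma(q(t))\dd t .
\end{equation}
In the example, the entropy and exergy costs of \cite{MPSWF} equal
\[
\big[\alpha_1H-\alpha_2T_0S\big]_{t=0}^{t=t_f}+\alpha_2T_0\Sigma,\qquad\alpha_2T_0>0.
\]
The bracket varies over $\Psi$ by an amount bounded independently of $N$. Up to such an error, $\alpha_2T_0\Sigma^\star$ is therefore the excess of the optimal cost over that of an ideal reversible transition.

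\section{Transitions along the curve of thermodynamic equilibria}

\noindent The following standing assumption replaces invertibility of $H_x$. A \emph{fold} is a critical point of some $p_i$ in $[0,q_i^f]$, and its \emph{value} is the value of $p_i$ there.

\begin{assum}\label{as:net}
The data satisfy the following conditions.
\begin{enumerate}
\item[(a)] The graph is connected, $1/\Lambda\le\lambda_e\le\Lambda$, and $\U\supset[-1/\Lambda,1/\Lambda]\times\{0\}^{m-1}$.
\item[(b)] We have $0<q_i^f\le\Lambda$. The function $p_i$ is $C^2$ on an open interval containing $[-1/\Lambda,q_i^f+1/\Lambda]$, and $|p_i'|,|p_i''|\le\Lambda$ on the latter. Moreover, $p_i(s)<-1$ for $s<0$, $p_i(s)>1$ for $s>q_i^f$, and for $s\in[0,q_i^f]$
\[
-1+\frac s\Lambda\le p_i(s)\le1-\frac{q_i^f-s}\Lambda,\qquad |p_i'(s)|+|p_i''(s)|\ge\frac1\Lambda .
\]
\item[(c)] Distinct folds, of the same or of different compartments, have distinct values. These values lie in $[-1+1/\Lambda,1-1/\Lambda]$. Actuated compartments have no folds.
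\item[(d)] The function $\phi$ is increasing and $C^1$ on an interval that contains the ranges of all $p_i$ and $[-1-1/\Lambda,1+1/\Lambda]$. On the latter, $1/\Lambda\le\phi'\le\Lambda$.
\end{enumerate}
\end{assum}

\noindent Condition (b) implies $p_i(0)=-1$, $p_i(q_i^f)=1$ and $p_i'(0),p_i'(q_i^f)\ge1/\Lambda$. It also makes the folds nondegenerate, hence finite in number. Let $\delta$ be the minimum of $1/\Lambda$ and all distances between two fold values. We write $P$ for any quantity of the form $(N/\delta)^C$.

A compartment is \emph{bistable} if it has exactly two folds. These are a local maximum with value $b_i$, followed by a local minimum with value $a_i<b_i$. We call $[a_i,b_i]$ its \emph{loop}.

For $A\subset V$, the joint equilibria of the compartments in $A$ form the set
\[
\calT_A=\Big\{(h,(s_i)_{i\in A})\in[-1,1]\times\prod_{i\in A}[0,q_i^f]:\ p_i(s_i)=h\text{ for all }i\in A\Big\}.
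\]
We call $h$ the \emph{level}. Where no $s_i$ is a fold, $h$ is a local coordinate on $\calT_A$. Elsewhere exactly one $s_k$ is a fold, by (c). Then $s_k$ is a local coordinate, and $h=p_k(s_k)$ has a strict local extremum. We call these finitely many points \emph{turning points}.

Thus $\calT_A$ is a compact one-dimensional $C^2$ manifold. Its boundary consists of the unique point of level $-1$ and the unique point of level $1$. These two points are therefore the ends of one component $\Gamma_A$, which is an arc.

\begin{defn}
The turning points divide $\Gamma_A$ into \emph{laps}. Their number is denoted by $Z(A)$. We put $Z=Z(V)$ and regard $\Gamma=\Gamma_V$ as an arc in $X$ from $0$ to $q^f$.
\end{defn}

Compartments without folds do not affect $Z(A)$. On each lap every coordinate is monotone, so the length $\ell$ of $\Gamma$ satisfies
\begin{equation}\label{eq:length}
\ell\le\Lambda NZ .
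\end{equation}
A set of bistable compartments, possibly empty, is a \emph{chain} if its loops are totally ordered by inclusion.

\begin{lem}\label{lem:count}
If all compartments in $A$ are bistable, then
\begin{equation}\label{eq:count}
Z(A)=\sum_{\mathcal C\subset A\text{ chain}}2^{|\mathcal C|}.
\end{equation}
\end{lem}
\begin{proof}
Both sides equal $1$ for $A=\emptyset$. Otherwise choose $k\in A$ with $b_k$ maximal, and put $A'=A\setminus\{k\}$ and $A''=\{j\in A':a_j>a_k\}$. We traverse $\Gamma_A$ in three stages.

First follow $\Gamma_{A'}$, with $k$ on its first increasing branch, until the level reaches $b_k$. This happens on the last lap of $\Gamma_{A'}$, so the stage has $Z(A')$ laps.

Next retrace $\Gamma_{A'}$ backwards, with $k$ on its decreasing branch, until the level first equals $a_k$. The compartments $j\in A'\setminus A''$ stay on their last branch, since $a_j<a_k$. The remaining coordinates thus run injectively through $\calT_{A''}$, from its only point of level $b_k$ to its only point of level $a_k$. This takes $Z(A'')$ laps.

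Finally run forwards again up to level $1$, with $k$ on its last branch. This takes another $Z(A'')$ laps.

The stages meet at turning points, so $Z(A)=Z(A')+2Z(A'')$. The right-hand side of \eqref{eq:count} obeys the same recursion, because $k$ is the outermost member of every chain that contains it.
\end{proof}

We now construct controls. Let $K=L+e_1e_1^\top$ and $R=K^{-1}$. Summation along a path from $1$ to $i$ gives $z_i^2\le\Lambda Nz^\top Kz$ for $z\in\R^N$. Hence
\begin{equation}\label{eq:K}
\|R\|\le\Lambda N^2,\qquad\|K\|\le3\Lambda N,\qquad K\one=e_1 .
\end{equation}

\begin{lem}[Fast transitions]\label{lem:fast}
If $t_f\ge CN^2\log N$, then $\Sigma^\star(t_f)\le CN$.
\end{lem}
\begin{proof}
Use the first port only, with $v_1=\Lambda^{-2}(q_1^f-q_1)$. On $X$ we have $0\le v_1\le1/\Lambda$, as well as $\dot q_i\ge0$ if $q_i=0$ and $\dot q_i\le0$ if $q_i=q_i^f$. So $X$ is invariant. On $X$, the quantities $1-p_i(q_i)$ and $q_i^f-q_i$ are comparable. Therefore
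\[
G(q)=\sum_i\int_{q_i}^{q_i^f}\big(\phi(1)-\phi(p_i(s))\big)\dd s
\]
is comparable to $|q-q^f|^2$, and by \eqref{eq:K}
\[
-\dot G=\sigma+\big(\phi(1)-\phi(p_1)\big)v_1\ge c(\one-p)^\top K(\one-p)\ge cN^{-2}G .
\]
It follows that $\Sigma\le G(0)\le CN$, and that $q(t)\in\Psi$ for $t\ge CN^2\log N$.
\end{proof}

\begin{prop}[Slow transitions]\label{prop:slow}
If $t_f\ge PZ^2$, then there is an admissible control that uses only the first port, with $|v_1|\le1/\Lambda$ and $\Sigma\le PZ^2/t_f$.
\end{prop}
\begin{proof}
Put $v_1=\tau-p_1(q_1)$, so that $\tau$ is the potential of a thermostat. By \eqref{eq:K}, the dynamics become
\begin{equation}\label{eq:thermostat}
R\dot q+p(q)=\tau\one .
\end{equation}
Let $\bar q:[0,t_f]\to\Gamma$ run from $0$ to $q^f$ with constant speed $\ell/t_f$. Let $\bar h(t)$ be its level and $D(t)=\operatorname{diag}(p_i'(\bar q_i(t)))$. Then $D(0)>0$ and $\|\dot D\|\le\Lambda\ell/t_f$. Below, $\|\cdot\|_2$ is the norm of $L^2(0,t_f)$.

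\emph{Step 1: at most one diagonal entry of $D(t)$ is small.} Let $d=\sqrt\delta/(3\Lambda)$, and suppose that $|p_i'(s)|<d$ for some $s\in[0,q_i^f]$. The maximal interval around $s$ on which $|p_i'|<1/(2\Lambda)$ lies in the interior of $[0,q_i^f]$, and $|p_i''|\ge1/(2\Lambda)$ there. So it contains a fold $s_0$ with $|s-s_0|\le2\Lambda d$, and $|p_i(s)-p_i(s_0)|\le2\Lambda d^2<\delta/2$. By the definition of $\delta$, this cannot happen for two compartments at the same level. Thus $Dy$ controls all entries of $y$ but one, and $\one^\top y$ controls the remaining one:
\begin{equation}\label{eq:static}
|y|\le P\big(|D(t)y|+|\one^\top y|\big),\qquad y\in\R^N .
\end{equation}

\emph{Step 2: the linearized equation.} On $Y=\{y\in H^1(0,t_f;\R^N):y(t_f)=0\}$ consider the bilinear form
\[
\mathfrak a(y,z)=\int_0^{t_f}(Dy-R\dot y)^\top(Dz-R\dot z)+(\one^\top y)(\one^\top z)\dd t .
\]
For $y\in Y$ and $\xi=Dy-R\dot y$, integration by parts of the cross term yields
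\[
\int_0^{t_f}\xi^\top K\xi\dd t=\int_0^{t_f}(Dy)^\top KDy+\dot y^\top R\dot y+y^\top\dot Dy\dd t+y(0)^\top D(0)y(0).
\]
The last term is nonnegative. With \eqref{eq:K} and \eqref{eq:static} we obtain
\[
\|y\|_{H^1}^2\le P\,\mathfrak a(y,y)+P\frac{\ell}{t_f}\|y\|_2^2 .
\]
By \eqref{eq:length}, the last term can be absorbed if $t_f\ge PZ$. For $f\in L^2$, the Lax--Milgram lemma then gives a unique $y\in Y$ with $\mathfrak a(y,z)=\int f^\top z\dd t$ for all $z\in Y$, and $\|y\|_{H^1}\le P\|f\|_2$. Put $\xi=Dy-R\dot y$ and $w=-\one^\top y$. Testing first with compactly supported $z$ and then with general $z\in Y$ shows that $\xi\in H^1$ and
\begin{equation}\label{eq:lin}
R\dot\xi+D\xi-w\one=f,\qquad\xi(0)=0 .
\end{equation}
The map $f\mapsto(\xi,w)$ is linear, and $\|\xi\|_{H^1}+\|w\|_{H^1}\le P_1\|f\|_2$ with a fixed $P_1=(N/\delta)^C$.

\emph{Step 3: the nonlinear equation.} The pair $q=\bar q+\xi$, $\tau=\bar h+w$ solves \eqref{eq:thermostat} with $q(0)=0$ if \eqref{eq:lin} holds with
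\[
f=f(\xi):=-R\dot{\bar q}-\big(p(\bar q+\xi)-p(\bar q)-D\xi\big).
\]
Let $\varrho=2P_1\|R\dot{\bar q}\|_2$, so that $\varrho\le PZ/\sqrt{t_f}$. For $t_f\ge1$ we have $\|\cdot\|_{L^\infty}\le2\|\cdot\|_{H^1}$. If $2\varrho\le\Lambda^{-2}$, then on the closed ball of radius $\varrho$ in $H^1$
\[
\|f(\xi)-f(\xi')\|_2\le2\Lambda\varrho\|\xi-\xi'\|_2 .
\]
If also $4\Lambda P_1\varrho\le1$, then composing $f(\cdot)$ with the solution map of Step~2 gives a contraction of this ball into itself. At its fixed point,
\[
|v_1|=|w+p_1(\bar q_1)-p_1(q_1)|\le C\varrho,\qquad|q(t_f)-q^f|\le2\varrho .
\]
For $t_f\ge PZ^2$, all these smallness conditions hold, $|v_1|\le1/\Lambda$, and $q(t_f)\in\Psi$. Finally, all potentials stay in $[-1-1/\Lambda,1+1/\Lambda]$. Hence
\[
\sigma\le\Lambda(p-\bar h\one)^\top L(p-\bar h\one)\le P|\xi|^2,
\]
and $\Sigma\le P\varrho^2\le PZ^2/t_f$.
\end{proof}

For the lower bounds, consider an arbitrary admissible control. Let $h_i(t)$ be $p_i(q_i(t))$ truncated to $[-1,1]$. Equivalently, $h_i(t)$ is the value of $p_i$ at the projection of $q_i(t)$ onto $[0,q_i^f]$. For $F\subset E$ and a time interval $I$, put $\sigma_F=\sum_{e\in F}\sigma_e$ and $\Sigma_F(I)=\int_I\sigma_F\dd t$.

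Fix an unactuated reference compartment $o$. A compact time interval is a \emph{sweep} of $[\alpha,\beta]$ if $h_o\le\alpha$ at one of its ends and $h_o\ge\beta$ at the other. For every choice of $o$,
\begin{equation}\label{eq:firstsweep}
[0,t_f]\ \text{ is a sweep of }\ \big[-1+\tfrac1{2\Lambda},\,1-\tfrac1{2\Lambda}\big].
\end{equation}
The next estimate \eqref{eq:sync} is local in the network and does not involve the duration of the sweep.

\begin{lem}[Synchronization]\label{lem:sync}
Let $Q\ni o$ be a set of unactuated compartments. Let $F\subset E$ contain all edges incident with $Q$ and a path between any two members of $Q$. If $I$ is a sweep of an interval of length at least $1/\Lambda$, then
\begin{equation}\label{eq:sync}
\max_{i\in Q}\max_{t\in I}|h_i(t)-h_o(t)|^2\le C|F|\,\Sigma_F(I).
\end{equation}
Moreover,
\begin{equation}\label{eq:TV}
\int_0^{t_f}|\dot h_o|\dd t\le C\big(\sqrt{|E|t_f\Sigma}+\Sigma\big).
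\end{equation}
\end{lem}
\begin{proof}
For $e=\{i,j\}$ we have $\sigma_e\ge\Lambda^{-2}(h_i-h_j)^2$. Summing along a path gives
\begin{equation}\label{eq:diff}
|h_i-h_o|\le\min\big\{2,\Lambda\sqrt{|F|\sigma_F}\big\},\qquad i\in Q .
\end{equation}
If $e=\{j,k\}$ and $p_k\in[-1,1]$, then $|\phi(p_j)-\phi(p_k)|\ge\Lambda^{-1}\min\{|p_j-p_k|,\Lambda^{-1}\}$. Hence $\lambda_e|p_j-p_k|\le C(\sqrt{\sigma_e}+\sigma_e)$. If $p_k\notin[-1,1]$, then $\dot h_k=0$. As the members of $Q$ are unactuated, we conclude that almost everywhere
\begin{equation}\label{eq:speed}
|\dot h_k|\le C\big(\sqrt{|F|\sigma_F}+\sigma_F\big),\qquad k\in Q .
\end{equation}
With $F=E$ and the Cauchy--Schwarz inequality, this gives \eqref{eq:TV}.

Now let $g=h_i-h_o$ with $i\in Q$. By \eqref{eq:diff} and \eqref{eq:speed}, we have $|g||\dot h_k|\le C|F|\sigma_F$ for all $k\in Q$. Since $\int_I|\dot h_o|\dd t\ge1/\Lambda$, the case $k=o$ gives $\min_I|g|\le C|F|\Sigma_F(I)$. As $|g|\le2$,
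\[
\max_Ig^2\le2\min_I|g|+2\int_I|g|\big(|\dot h_i|+|\dot h_o|\big)\dd t\le C|F|\,\Sigma_F(I).\qedhere
\]
\end{proof}

Synchronized compartments cannot take a shortcut past their curve of equilibria.

\begin{lem}\label{lem:shadow}
Let $I$ be a sweep of $[\alpha,\beta]$, and let all fold values of the compartments in $A\subset V$ lie in $[\alpha+\delta/2,\beta-\delta/2]$. If $|h_i-h_o|\le\delta/4$ on $I$ for all $i\in A$, then
\[
\int_I|\dot h_o|\dd t\ge\frac\delta4\big(Z(A)-1\big).
\]
\end{lem}
\begin{proof}
See the appendix.
\end{proof}

\begin{thm}\label{thm:law}
Let Assumption~\ref{as:net} hold. There is $C=C(\Lambda)$ such that for all $t_f\ge CN^2\log N$
\[
\Big(\frac\delta N\Big)^{C}\min\Big\{1,\frac{Z^2}{t_f}\Big\}\le\Sigma^\star(t_f)\le\Big(\frac N\delta\Big)^{C}\min\Big\{1,\frac{Z^2}{t_f}\Big\}.
\]
\end{thm}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:slow} if $t_f\ge PZ^2$, and from Lemma~\ref{lem:fast} otherwise.

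For the lower bound it suffices to consider admissible controls with $\Sigma\le c\delta^2/|E|$, since $|E|\le N^2$. Let $Q$ be the set of all unactuated compartments, so that $Z(Q)=Z$. For small $c$, \eqref{eq:firstsweep} and \eqref{eq:sync} with $F=E$ give $|h_i-h_o|\le\delta/4$ on $[0,t_f]$ for all $i\in Q$. The variation of $h_o$ is at least $1$, and by Lemma~\ref{lem:shadow} it is at least $\delta(Z-1)/4$. Therefore \eqref{eq:TV} yields
\[
\delta Z/8\le C\big(\sqrt{|E|t_f\Sigma}+\Sigma\big).
\]
For small $c$ the term $C\Sigma$ is at most $\delta/16$. Hence $\Sigma\ge c\delta^2Z^2/(|E|t_f)$.
\end{proof}

\begin{rem}[The arc $\Gamma$ as a turnpike]
Fix the network, let $\U$ be bounded, and allow $C$ to depend on both. The proof of Lemma~\ref{lem:sync} gives $|\dot h_i|\le C(1+\sigma)$ and $|h_i-h_j|^2\le C\min\{1,\sigma\}$ for all $i,j\in V$. Differentiating $|h_i-h_j|^3$, we find $|h_i-h_j|^3\le C\Sigma$ at all times. By compactness and connectedness, the projection of the trajectory onto $X$ stays in any prescribed neighborhood of $\Gamma$ once $\Sigma$ is small. By Theorem~\ref{thm:law}, this applies to all optimal trajectories on long horizons.
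\end{rem}

\section{The reversibility threshold for disordered networks}

\noindent The lower bound of Theorem~\ref{thm:law} never exceeds $(\delta/N)^C$. It leaves open whether a large network can be steered quickly with a vanishing entropy production \emph{per compartment}, for instance by moving groups of similar compartments together. We show that disorder rules this out.

\begin{assum}\label{as:dis}
Assumption~\ref{as:net} holds almost surely, and $|E|\le\Lambda N$. The graph is deterministic. A deterministic set of $n\ge N/\Lambda$ compartments is bistable, and the others have no folds. The pairs $(a_i,b_i)$ are i.i.d.\ with a law $\nu$ that does not depend on $N$ and is carried by $\{b-a\ge1/\Lambda\}$. One of the following holds:
\begin{enumerate}
\item[(I)] $\nu$ has a bounded density on $\R^2$;
\item[(II)] $a_i=-b_i$, and $b_i$ has a bounded density on $\R$.
\end{enumerate}
\end{assum}

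\noindent This covers paths, stars, lattices and all connected graphs of bounded degree. Apart from their loops, the functions $p_i$ are arbitrary. In this section constants may also depend on $\nu$. \emph{With high probability} (w.h.p.) means on an event that depends only on the loops and whose probability tends to $1$ as $N\to\infty$. Controls may be chosen with full knowledge of the loops.

For $\Omega\subset\R^2$, let $Z[\Omega]$ be the number $Z(A)$ for $A=\{i:(a_i,b_i)\in\Omega\}$. The following estimates are of the kind known for increasing subsequences \cite{Ham72}.

\begin{lem}\label{lem:random}
Let Assumption~\ref{as:dis} hold. Then $\delta\ge n^{-3}$ w.h.p. In case \textup{(I)} we have $c\sqrt n\le\log Z\le C\sqrt n$ w.h.p., and in case \textup{(II)} we have $Z=3^n$. For each $\vartheta>0$ there is $\eta>0$ such that any fixed horizontal or vertical strip $\Omega$ of width $\eta$ satisfies $Z[\Omega]\le Z^\vartheta$ w.h.p.
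\end{lem}
\begin{proof}
The marginals of $\nu$ have bounded densities. A union bound over pairs of compartments gives $\mathbb P(\delta<n^{-3})\le C/n$.

In case (II) all loops are nested, so $Z(A)=3^{|A|}$ by \eqref{eq:count}. A strip contains at most $C\eta n$ of the points $(a_i,b_i)$ w.h.p., and the claims follow.

In case (I), let $M$ bound the density and let $\Omega$ be an axis-parallel rectangle of area $\omega$. The probability that $k$ given loops lie in $\Omega$ and are nested in a given order is at most $(M\omega)^k/(k!)^2$. By \eqref{eq:count},
\[
\mathbb E\,Z[\Omega]\le\sum_{k\ge0}\frac{(2M\omega n)^k}{(k!)^2}\le e^{2\sqrt{2M\omega n}} .
\]
Markov's inequality gives $\log Z\le C\sqrt n$ w.h.p., and $\log Z[\Omega]\le C\sqrt{\eta n}$ w.h.p.\ for a strip.

It remains to bound $Z$ from below. Take a grid of half-open squares of side $n^{-1/2}$. For large $n$, at most $5\sqrt n$ of its antidiagonals meet $[-1,1]^2$, so one of them has mass at least $1/(5\sqrt n)$. Loops in distinct squares of an antidiagonal are nested. A square of mass $x\le M/n$ is occupied with probability at least $1-e^{-nx}\ge cnx$. These events are pairwise negatively correlated. By Chebyshev's inequality there is w.h.p.\ a chain of size $c\sqrt n$, whence $\log Z\ge c\sqrt n$.
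\end{proof}

The multiscale argument rests on the following observation.

\begin{lem}[Tripling]\label{lem:triple}
Let $i$ be bistable and $0<2\rho<b_i-a_i$. If $|h_i-h_o|\le\rho$ on a sweep $I$ of $[a_i-2\rho,b_i+2\rho]$, then $I$ splits into three sweeps of $[a_i+\rho,b_i-\rho]$.
\end{lem}
\begin{proof}
At one end of $I$ we have $h_i<a_i$, and at the other $h_i>b_i$. Going from the former to the latter, $q_i$ passes through its local maximum and afterwards through its local minimum. At these two times $h_o\ge b_i-\rho$ and $h_o\le a_i+\rho$, respectively. Split $I$ there.
\end{proof}

Put $r_k=2^{-k/4}$ and $d_k=(r_k-r_{k+1})/15$. For $z=(\alpha,\beta)$ in the support of $\nu$, define the windows $W_k=[\alpha-r_k,\beta+r_k]$ and, for $l=1,\dots,7$, the squares
\[
\Delta_{k,l}=\big\{(a,b):\ \alpha-a\text{ and }b-\beta\text{ lie in }[r_{k+1}+(2l-1)d_k,\ r_{k+1}+2ld_k]\big\}.
\]
Any seven loops, one from each square, are nested between $W_{k+1}$ and $W_k$. Consecutive intervals among these nine are at least $d_k$ apart at both ends.

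Call $z$ \emph{regular} if $\liminf_{k\to\infty}\nu(\Delta_{k,l})/d_k^2>0$ for all $l$. The ratio $d_k/r_k$ is constant. Hence $\nu$-almost every $z$ is regular by Lebesgue's differentiation theorem, applied in $\R^2$ in case (I) and in $\R$ in case (II). Let $A_z$ be the set of bistable compartments whose loop lies in $[\alpha,\beta]$.

\begin{prop}\label{prop:cascade}
Let Assumption~\ref{as:dis} hold and let $z$ be regular. There is $\varepsilon=\varepsilon(\Lambda,\nu,z)\in(0,1)$ such that w.h.p.\ the following holds for all $t_f>0$. If some admissible control has $\Sigma\le\varepsilon N$, then
\[
Z(A_z)\le CN^4\big(1+\sqrt{t_f}\big).
\]
\end{prop}
\begin{proof}
Within the proof, constants may also depend on $z$, except in the last display.

\emph{Step 1: blocks.} Take a closed walk that traverses each edge of a spanning tree twice. Order the bistable compartments by their first visit, and keep the first $n'=2^{k_1}$ of them, where $k_1=\lfloor\log_2n\rfloor$. Then $N\le2\Lambda n'$. For $k\le k_1$, divide these compartments into \emph{$k$-blocks} of $2^k$ consecutive ones.

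For a block $Q$, let $F(Q)$ consist of the edges incident with $Q$ and the edges used by the walk between the first visits to the first and the last member of $Q$. The pair $Q,F(Q)$ is as in Lemma~\ref{lem:sync}. For fixed $k$, each edge belongs to at most four of the sets $F(Q)$.

\emph{Step 2: choice of the reference compartment.} Call a $k$-block \emph{poor} if one of the squares $\Delta_{k,l}$ contains none of its points $(a_i,b_i)$. For large $k$, this has probability at most $\pi_k=7\exp(-c2^{k/2})$. Fix $k_0$ so large that this bound holds for $k\ge k_0$ and
\[
r_{k_0}\le\frac1{2\Lambda},\qquad\sum_{k\ge k_0}\pi_k\le\frac14,\qquad\sum_{k\ge k_0}16\Lambda^22^{-k}\le\frac14 .
\]
The proportion $Y_k$ of poor $k$-blocks is an average of $n'2^{-k}$ independent indicators. Its mean is at most $\pi_k$, and its standard deviation is at most $(2^k\pi_k/n')^{1/2}$. Since $\sum_k(2^k\pi_k)^{1/2}<\infty$, Chebyshev's inequality shows that w.h.p.
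\[
\sum_{k=k_0}^{k_1}Y_k\le\frac12 .
\]
From now on we assume this and $\delta\ge n^{-3}$.

Take any admissible control with $\Sigma\le\varepsilon N$. Call a $k$-block $Q$ \emph{good} if it is not poor and
\[
|F(Q)|\le4^k,\qquad\Sigma_{F(Q)}([0,t_f])\le\varepsilon4^k .
\]
By Step~1, each inequality fails for at most $4\Lambda N4^{-k}$ of the $k$-blocks, that is, for a proportion at most $8\Lambda^22^{-k}$. So the proportions of blocks that are not good add up to at most $3/4$ over $k_0\le k\le k_1$. Hence there is a compartment $o$ whose $k$-block $Q_k$ is good for all these $k$. We use it as reference compartment.

\emph{Step 3: the cascade.} We claim that, for small $\varepsilon$ and $k_0\le k\le k_1$, there are
\[
M_k=2^{10(k-k_0)}
\]
sweeps of $W_k$ with disjoint interiors. For $k=k_0$ this follows from \eqref{eq:firstsweep}.

Suppose that the claim holds for some $k<k_1$. At least half of the $M_k$ sweeps $I$ satisfy $\Sigma_{F(Q_k)}(I)\le2\varepsilon4^k/M_k$. On each of these, \eqref{eq:sync} gives
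\[
\max_{i\in Q_k}|h_i-h_o|^2\le C\varepsilon\frac{16^k}{M_k}=C\varepsilon\,2^{10k_0}2^{-6k}\le\Big(\frac{d_k}3\Big)^2 .
\]
Since $d_k^2$ is a constant multiple of $2^{-k/2}$, the last inequality holds for all $k$ once $\varepsilon$ is small in terms of $\Lambda$ and $k_0$. This fixes $\varepsilon$.

The block $Q_k$ has a loop in each square $\Delta_{k,l}$. Apply Lemma~\ref{lem:triple} with $\rho=d_k/3$ to these seven loops in turn, starting with the outermost. Consecutive intervals are at least $3\rho$ apart, so the sweeps produced by one application satisfy the hypothesis of the next. Thus $I$ splits into $3^7$ sweeps of $W_{k+1}$. As $3^7/2>2^{10}$, the claim holds for $k+1$.

\emph{Step 4: the last scale.} We have $M_{k_1}\ge cn^{10}$. So one sweep $I$ of $W_{k_1}$ satisfies $\Sigma_E(I)\le Cn^{-9}$. Apply \eqref{eq:sync} to the set of all bistable compartments, with $F=E$. For large $N$, it gives
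\[
|h_i-h_o|\le Cn^{-4}\le\delta/4\quad\text{on }I
\]
for every bistable $i$. Also $r_{k_1}\ge n^{-1/4}\ge\delta/2$ for large $N$, because $2n$ fold values lie in $[-1,1]$. Hence Lemma~\ref{lem:shadow} applies to $A_z$. With \eqref{eq:TV} and $\Sigma\le N$ we obtain
\[
\frac{Z(A_z)-1}{4n^3}\le\int_I|\dot h_o|\dd t\le CN\big(1+\sqrt{t_f}\big).\qedhere
\]
\end{proof}

We can now locate the threshold.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:dis} hold and let $\theta\in(0,1)$. There are $c=c(\Lambda,\nu,\theta)>0$ and $C=C(\Lambda)$ such that, with high probability,
\begin{align*}
\Sigma^\star(t_f)&\ge cN&&\text{for all }\ 0<t_f\le Z^{2-\theta},\\
\Sigma^\star(t_f)&\le CN&&\text{for all }\ t_f\ge CN^2\log N,\\
\Sigma^\star(t_f)&\le Z^{-\theta/2}&&\text{for all }\ t_f\ge Z^{2+\theta}.
\end{align*}
The lower bound holds even if $\U=\R^m$ and all compartments without folds are actuated. The upper bounds are achieved with one input bounded by $1/\Lambda$. In case \textup{(I)}, $Z^2=e^{\Theta(\sqrt N)}$ with high probability, and in case \textup{(II)}, $Z^2=9^n$.
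\end{thm}
\begin{proof}
By Lemma~\ref{lem:random}, w.h.p.\ $Z$ has the stated size and $N/\delta\le N^4$. In particular, $Z$ exceeds any fixed power of $N/\delta$. The upper bounds now follow from Lemma~\ref{lem:fast} and Proposition~\ref{prop:slow}.

For the lower bound, take $\eta$ from Lemma~\ref{lem:random} with $\vartheta=\theta/8$. Cover $[-1,1]^2$ by a finite grid of cells $\Omega=[a',a'+\eta)\times[b',b'+\eta)$. In each cell of positive mass choose a regular point $z_\Omega$. Almost surely all points $(a_i,b_i)$ lie in such cells.

Consider a chain whose outermost loop lies in $\Omega$. Each of its members lies in the column of $\Omega$, or in the row of $\Omega$, or satisfies $a_i\ge a'+\eta$ and $b_i<b'$. In the last case it belongs to $A_{z_\Omega}$. So the chain is a disjoint union of three chains, one of each kind. By \eqref{eq:count} and Lemma~\ref{lem:random}, w.h.p.
\[
Z\le1+Z^{\theta/4}\sum_\Omega Z(A_{z_\Omega}).
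\]
Let $c$ be the least of the finitely many numbers $\varepsilon(\Lambda,\nu,z_\Omega)$. W.h.p.\ the conclusion of Proposition~\ref{prop:cascade} holds for all $z_\Omega$ at once. Suppose that an admissible control on a horizon $t_f\le Z^{2-\theta}$ has $\Sigma\le cN$. Then
\[
Z\le C'N^4Z^{\theta/4}Z^{1-\theta/2},
\]
with $C'$ independent of $N$. This means $Z^{\theta/4}\le C'N^4$, which is false for large $N$.
\end{proof}

\section{Set-point transition for a heat exchanger with phase change}

We return to Subsection~\ref{subsec:heat} with $\bar T=3$ and a row of $N=n+1$ compartments with unit conductances. The first compartment carries the port and has constant heat capacity, $p_1(s)=s-1$. The others obey the cubic law
\[
p_i(s)=\frac{a_i+b_i}2+\frac{b_i-a_i}4\big((s-s_i)^3-3(s-s_i)\big)
\]
on the interval where $T_i=3+p_i>0$. The numbers $s_i$ and $q_i^f$ are determined by $p_i(0)=-1$ and $p_i(q_i^f)=1$. For $a_i\in[-\frac34,-\frac14]$ and $b_i\in[\frac14,\frac34]$, the bounds in Assumption~\ref{as:net} hold with a common $\Lambda$, by compactness.

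Let the $b_i$ be independent and uniform on $[\frac14,\frac34]$. We compare three ways of choosing the $a_i$ uniformly on $[-\frac34,-\frac14]$.
\begin{itemize}
\item \emph{Shifted loops}, $a_i=b_i-1$. No two loops are nested, so $Z=2n+1$. As before, $\delta\ge n^{-3}$ w.h.p. By Theorem~\ref{thm:law}, a horizon polynomial in $N$ then suffices for $\Sigma^\star\le1/N$.
\item \emph{Independent switching levels.} This is case (I) of Theorem~\ref{thm:main}. W.h.p.\ the least entropy production drops from order $N$ to $o(1)$ at a horizon $e^{\Theta(\sqrt N)}$.
\item \emph{Symmetric loops}, $a_i=-b_i$. This is case (II). W.h.p.\ the drop occurs at the horizon $9^{(1+o(1))N}$.
\end{itemize}
The three materials have the same distribution of switching temperatures on heating, and the same distribution on cooling. The time needed for an almost reversible transition is decided by how the two are correlated.

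\section{Discussion and conclusion}

For the networks of Assumption~\ref{as:net}, the equilibria remain the route of least entropy production when the energy is not convex. This route can, however, be exponentially long. Under Assumption~\ref{as:dis}, it cannot be shortened substantially without producing entropy in proportion to the size of the system. In this sense, hysteresis loss is a property of the disordered network on all horizons below the threshold.

The results have limits. The threshold is sharp only on the logarithmic scale, and we have not determined the limit of $\Sigma^\star/N$ below it. The dynamics are deterministic, so thermal activation is absent. The almost reversible control is open loop and in general follows unstable equilibria, and we make no claim about its robustness. Finally, each compartment has a single state variable. With two variables one may be able to pass around a critical point, and it would be of interest to know when this restores polynomial horizons.

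\appendix
\section*{Appendix -- Proof of Lemma~\ref{lem:shadow}}

\noindent We may assume that $A$ has folds. Let $\kappa_1<\dots<\kappa_M$ be their values, and put
\[
c_0=\kappa_1-\delta/2,\qquad c_j=\kappa_j+\delta/2\quad(1\le j\le M),\qquad\rho=\delta/4 .
\]
Each $c_j$ has distance at least $2\rho$ from all $\kappa_l$ and from $\pm1$. Call the points of $\calT_A$ with level in $\{c_0,\dots,c_M\}$ \emph{nodes}. There is exactly one node of level $c_0$ and exactly one of level $c_M$. Both lie on $\Gamma_A$, and all turning points of $\Gamma_A$ lie between them. The nodes cut this part of $\Gamma_A$ into arcs, each of which contains at most one turning point. So $Z(A)-1$ of the arcs contain one.

The argument uses only continuity of $q$, so the direction of time plays no role. After shrinking $I$, we may assume that $h_o=c_0$ at its left end and $h_o=c_M$ at its right end.

Let $I_0$ be the compact set of $t\in I$ with $h_o(t)\in\{c_0,\dots,c_M\}$. Let $t\in I_0$ with $h_o(t)=c_j$, and let $i\in A$. Then $|p_i(q_i(t))-c_j|\le\rho$. Hence $q_i(t)$ lies in the interior of a monotone branch of $p_i$, and this branch takes the value $c_j$ exactly once. These preimages define a node $\chi(t)$. The map $\chi$ is locally constant on $I_0$. Therefore it changes its value only across finitely many components $(t',t'')$ of $I\setminus I_0$.

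Consider such a component. On it, $h_o$ cannot lie below $c_0$ or above $c_M$, since the nodes of these levels are unique. So $h_o\in[c_{j-1},c_j]$ on $[t',t'']$ for some $j$. Each $q_i$, $i\in A$, then stays in one connected component $O_i$ of
\[
p_i^{-1}\big([c_{j-1}-\rho,c_j+\rho]\big),
\]
and $O_i$ contains the $i$th coordinates of $\chi(t')$ and $\chi(t'')$. The only fold value of $A$ in $[c_{j-1}-\rho,c_j+\rho]$ is $\kappa_j$. Thus at most one $O_k$ contains a fold, and $p_k$ is unimodal on it. Every other $p_i$ maps $O_i$ bijectively onto $[c_{j-1}-\rho,c_j+\rho]$.

Consequently, the points of $\calT_A$ with level in $[c_{j-1},c_j]$ and coordinates in $\prod_iO_i$ form a single arc whose only nodes are its two ends. These ends are $\chi(t')$ and $\chi(t'')$. If the arc contains a turning point, then $q_k(t')$ and $q_k(t'')$ lie on opposite sides of the fold in $O_k$. At some intermediate time we then have $h_k=\kappa_j$, and so $|h_o-\kappa_j|\le\rho$. Since $|h_o(t')-\kappa_j|\ge2\rho$, it follows that
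\[
\int_{t'}^{t''}|\dot h_o|\dd t\ge\rho .
\]

The successive values of $\chi$ therefore form a walk between adjacent nodes of $\Gamma_A$, from the node of level $c_0$ to the node of level $c_M$. This walk crosses each of the $Z(A)-1$ arcs that contain a turning point, and it does so on disjoint time intervals. Adding the contributions proves the lemma.\qed

\end{document}
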